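# Optimal Size and Fast Construction of Kernel Density Coresets in the Plane

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A set of $n$ points can be replaced by a small subset whose kernel density estimate is everywhere within $\varepsilon$ of the original. For radial Lipschitz kernels in the plane, Zheng, Jestes, Phillips, and Li find $O(\frac1\varepsilon\log^{2.5}\frac1\varepsilon)$ such points in $O(n+\frac1{\varepsilon^2}\log\frac1\varepsilon)$ time. The smallest size known for this class is Phillips's $O(\frac1\varepsilon\sqrt{\log\frac1\varepsilon})$. We obtain the optimal size $O(\frac1\varepsilon)$ in $O(n+\varepsilon^{-3/2}\log^{O(1)}\frac1\varepsilon)$ time. The kernel need not be smooth or positive definite, provided that its slope decays at least cubically. Our algorithm evaluates the kernel, and we prove that this is necessary: for subsets chosen without knowledge of the kernel, the optimal size is $\Theta(\frac1\varepsilon\sqrt{\log\frac1\varepsilon})$.

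**Categories and Subject Descriptors.** F.2.2 [Analysis of Algorithms]: Geometrical problems and computations

**Keywords.** Kernel density estimate (KDE), coreset, discrepancy

## 1. INTRODUCTION

A kernel density estimate turns a finite point set into a continuous density by averaging bumps centered at the points. An exact query touches every point, so large data sets are usually replaced by a small subset, called a *coreset*, that answers all queries with small additive error.

Planar data, such as locations on a map, is a central case. Here the kernel is often not Gaussian. The triangle and Epanechnikov kernels are popular for their bounded support, but they are neither smooth nor positive definite. The coreset bounds obtained since [14, 20] rely on one of these two properties, and so do not apply to them.

**Our contributions.** We improve both the size and the running time of the Grid-MR+RS bound in the main theorem of Zheng et al. [20, Theorem 3]. The new size is optimal up to a constant factor.

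| Source | Kernels in $\mathbb R^2$ | Size, $O(\cdot)$ | Time, $O(\cdot)$ |
|---|---|---|---|
| Zheng et al. [20] | radial Lipschitz, via [14] | $\frac1\varepsilon\log^{2.5}\frac1\varepsilon$ | $n+\varepsilon^{-2}\log\frac1\varepsilon$ |
| Phillips [14] | radial Lipschitz of bounded support; Gaussian | $\frac1\varepsilon\sqrt{\log\frac1\varepsilon}$ | polynomial |
| Bozzai and Rothvoss [3] | Laplace | $\frac1\varepsilon\sqrt{\log\log\frac1\varepsilon}$ | polynomial |
| Tai [18] | Gaussian | $\frac1\varepsilon$ | polynomial |
| **Theorem 2** | radial Lipschitz with decaying slope | $\frac1\varepsilon$ | $n+\varepsilon^{-3/2}\log^{O(1)}\frac1\varepsilon$ |

The algorithms of [14, 20] never look at the kernel, whereas ours does. Theorem 3 shows that every algorithm of their kind needs $\Omega(\frac1\varepsilon\sqrt{\log\frac1\varepsilon})$ points.

Section 2 states the problem and Section 3 reviews earlier work. Section 4 gives a simple linear-time method, which Section 5 refines to optimal size. Section 6 proves the lower bound and Section 7 concludes. The Appendix contains four deferred proofs.

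## 2. PROBLEM FORMULATION

Let $P\subset\mathbb R^2$ have $n$ points, with lengths measured in units of the bandwidth. A kernel $K:\mathbb R^2\to\mathbb R_{\ge0}$ is *admissible* if it has the following properties.

- **(K1)** $\int K=1$.
- **(K2)** $K(y)=\kappa(|y|)$ for some function $\kappa$.
- **(K3)** $\kappa$ is nonincreasing.
- **(K4)** $\kappa$ is Lipschitz, and $|\kappa'(r)|\le\Lambda(1+r)^{-3}$ almost everywhere.

Properties (K1)–(K3) are as in [20]. Property (K4) makes explicit the slope and tail conditions that [20] inherits from [14]. It holds for every Lipschitz kernel of bounded support, and for the Gaussian and Laplace kernels. We write $A\lesssim B$ for $A=O(B)$. Hidden constants depend only on $\Lambda$.

**Definition 1.** Let $\mathrm{KDE}_P(x)=\frac1{|P|}\sum_{p\in P}K(x-p)$. A nonempty subset $Q\subseteq P$ is an *$\varepsilon$-approximation* if $\|\mathrm{KDE}_P-\mathrm{KDE}_Q\|_\infty\le\varepsilon$. An algorithm is *oblivious* if it chooses $Q$ using only $P$, $\varepsilon$, $\Lambda$, and random bits.

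All our coresets are unweighted. Running times refer to a real RAM that evaluates $\kappa$, the floor function, and elementary functions in constant time, and hashes a grid cell in constant expected time.

We use the notation $\langle x\rangle=1+|x|$. A *dyadic* number is an integer power of two. For dyadic $\rho$, a *$\rho$-square* is a half-open cell of the grid $\rho\mathbb Z^2$, and $\pi_\rho x$ is the lower left corner of the $\rho$-square containing $x$. Finally, $\sigma_r$ is arc length on the circle of radius $r$ about the origin. Its Fourier transform is $\hat\sigma_r(\omega)=2\pi rJ_0(2\pi r|\omega|)$, where $J_0$ is the Bessel function.

## 3. BACKGROUND AND RELATED WORK

A random sample of $O(1/\varepsilon^2)$ points is an $\varepsilon$-approximation with constant probability [8]. For each fixed kernel, widely separated points show that $\Omega(1/\varepsilon)$ points are necessary [14].

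Smaller coresets come from repeated halving [4]. Phillips [14] keeps a random endpoint of each edge of a min-cost matching. Zheng et al. [20] replace this matching by faster ones based on grids and the Z-order curve.

For positive definite kernels in $\mathbb R^d$, Phillips and Tai [15] obtain size $O(\frac1\varepsilon\sqrt{d\log\frac1\varepsilon})$. Kernel thinning [6] also requires positive definiteness. Karnin and Liberty [9] remove the logarithm for analytic kernels on bounded domains. In fixed dimension, Tai [18] removes it for the Gaussian, and Cohen [5] notes that this transfers to kernels that are reparametrized Gaussians. Bozzai and Rothvoss [3] use chaining to reach $O(\frac1\varepsilon\sqrt{\log\log\frac1\varepsilon})$ for the Laplace kernel. Theorem 2 removes this last factor in the plane.

Several of our tools are borrowed. Coloring unit cells separately, with an error that decays away from the cell, is due to Tai [18]. Bounding edge lengths along a space-filling curve is classical [16]. Our walk is that of Lovett and Meka [12], with its projections replaced by a standard Chebyshev filter. Other fast discrepancy algorithms [7, 10] read the constraint matrix, which here has at least about $\varepsilon^{-2}$ entries. The lower bound uses the circular maximal theorem [2, 13] and Talagrand's minoration [19]. The main new steps are Lemmas 5, 7, and 8.

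## 4. WARM-UP: OBLIVIOUS HALVING IN LINEAR TIME

**The reduce step.** Suppose $N$ points remain. If $N$ is odd, discard one, which changes the estimate by $O(1/N)$. Color half of the points $+1$ and half $-1$ by a coloring $\chi$, and keep the positive half. The estimate changes by $1/N$ times the *discrepancy* $\sup_x|\sum_p\chi(p)K(x-p)|$.

We color each unit grid cell separately. From each cell with an odd number of points, set one point aside, and give these points any balanced coloring. Since there is at most one per cell, monotonicity bounds their total contribution by $O(\kappa(0)+\int K)=O(1)$.

Consider one cell, translated to $U=[0,1)^2$, with an even number $N_U>0$ of points.

**The Hilbert matching.** Fix a dyadic $h\le1$ and snap each point $p$ to $\hat p=\pi_hp$. Sort the points by the Hilbert order of the grid nodes, and match the first with the second, the third with the fourth, and so on. An edge $e=(p_e,q_e)$ belongs to *level* $\ell$, for dyadic $\ell\in[h,2]$, if $\ell/2<|\hat p_e-\hat q_e|\le\ell$. Let $m_\ell$ be the number of edges in level $\ell$.

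**Lemma 1.** *We have $\sum_\ell m_\ell\ell^2\lesssim1$. For each level $\ell$, the disks of radius $\ell$ around its points $\hat p_e$ cover any location $O(1)$ times.*

PROOF. The Hilbert order visits each dyadic square in one piece, and consecutive squares of equal size are adjacent. Hence nodes whose ranks differ by $k$ are at distance $O(h\sqrt k)$.

An edge of level $\ell$ therefore spans a half-open interval of $\Omega(\ell^2/h^2)$ ranks, and these intervals are disjoint. Assign to the edge the first $\Theta(\ell^2/h^2)$ nodes of its interval. They lie within $O(\ell)$ of $\hat p_e$. Both claims follow, since there are $h^{-2}$ nodes in all, and $O(\ell^2/h^2)$ in a disk of radius $O(\ell)$. □

A sign $\chi_e$ gives $p_e$ the color $\chi_e$ and $q_e$ the color $-\chi_e$. We measure the error of the cell with a weight:
$$G^*(x)=\sum_e\chi_eg^*_e(x),\qquad g_e^*(x)=\langle x\rangle^{11/5}\big(K(x-p_e)-K(x-q_e)\big).$$
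By (K4),
$$|g_e^*(x)|\lesssim|p_e-q_e|\,\langle x\rangle^{-4/5},\qquad|\nabla g_e^*(x)|\lesssim\langle x\rangle^{-4/5}.\tag{1}$$

**Lemma 2.** *Let $\mathcal N=\frac1N\mathbb Z^2\cap[-N^2,N^2]^2$. If every cell has $|G^*|\le D$ on $\mathcal N$, then the discrepancy is $O(D+1)$.*

PROOF. By (1), $G^*$ is $O(N)$-Lipschitz, and is $O(1)$ outside $[-N^2,N^2]^2$. Thus $|G^*|\lesssim D+1$ everywhere. The cell with corner $c$ contributes $O((D+1)\langle x-c\rangle^{-11/5})$ at $x$, and this is summable over $c\in\mathbb Z^2$. □

The method Hilbert-MR takes $h=\Theta(N_U^{-1/2})$, uses independent uniform signs, and repeats the reduce step until at most $k$ points remain.

**Theorem 1.** *Hilbert-MR is oblivious and runs in $O(n)$ expected time. With $k=O(\frac1\varepsilon\sqrt{\log\frac1\varepsilon})$, for each admissible kernel it returns an $\varepsilon$-approximation with probability at least $1-\varepsilon$.*

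PROOF. Lemma 1 gives $\sum_e|p_e-q_e|^2\lesssim1+N_Uh^2\lesssim1$. By (1), Hoeffding's inequality, and a union bound, Lemma 2 applies with $D\lesssim\sqrt{\log N}$, except with probability $1/N$. A cell has $O(N_U)$ grid nodes, so bucket sorting makes the step linear in $N$. The times, errors, and failure probabilities sum geometrically to $O(n)$, $O(\sqrt{\log k}/k)$, and $O(1/k)$. □

This size is that of Phillips [14]. So far only the running time has improved.

## 5. OPTIMAL SIZE

We keep the Hilbert matching but choose its signs with care. Partial coloring [17] gives a level with $m_\ell\ell^2\approx w$ an error of roughly $\sqrt w$. There can be $1/w$ such levels. Even if their errors added in squares, they would total a constant, leaving no room for a union bound over queries.

Two ideas create this room. First, rotation invariance makes the squared errors of these levels sum to a positive power of $w$. Second, we color from long edges to short ones, and hold the error almost fixed wherever it has become large. The union bound then costs a factor of $\log\frac1w$, with no dependence on $N$.

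Throughout this section, $N$ exceeds a large constant and $L=\ln N$. Let $h$ be the largest dyadic number at most $L^{-9}N_U^{-1/2}$, let $R\in[L^6,2L^6)$ be dyadic, and put
$$X=h\mathbb Z^2\cap[-R,R)^2.$$
Then $|X|=N_UL^{O(1)}$, and there are $O(L)$ levels.

Define $g_e$ like $g_e^*$, but with the snapped endpoints. It satisfies (1) with $|\hat p_e-\hat q_e|$ in place of $|p_e-q_e|$. Let $G_\ell=\sum\chi_eg_e$, summed over the edges of level $\ell$. We first bound $\sum_\ell G_\ell$ on $X$.

### 5.1 A Faster Partial Coloring

**Lemma 3.** *Let $A$ be an $M\times m$ matrix with $M,m\le N^2$ and entries $O(m^{-1/2})$. Suppose its rows $a_r$ have thresholds $b_r\ge0$ with*
$$\sum_{r:\,a_r\ne0}\exp\Big(-\frac{b_r^2}{100\|a_r\|^2}\Big)\le\frac m{100}.\tag{2}$$
*Given $z\in[-1,1]^m$, a randomized procedure either reports failure or returns $z'\in[-1,1]^m$ with at least $m/2$ coordinates in $\{\pm1\}$ and*
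$$|a_r\cdot(z'-z)|\le b_r+L^{-9}\quad\text{for all }r.$$
*It succeeds with probability at least $1/2$. It uses $\sqrt M\,L^{O(1)}$ products with $A$ or $A^T$, with $O(M+m)$ further work per product.*

*Whether or not (2) holds, for each fixed vector $y$ the probability of returning a $z'$ with $|y\cdot(z'-z)|>L\|y\|$ is $e^{-\Omega(L^2)}$.*

We call a row's term in (2) its *cost*. No row costs more than 1.

### 5.2 Coloring One Level

Fix a level $\ell$, and let $u(x)=(g_e(x))_e$, indexed by its edges. Start from the fractional signs $z=0$, and call an edge *alive* while $|z_e|<1$.

A *round* applies Lemma 3 to the $m$ alive edges, with all rows restricted to those edges. It makes up to $O(L)$ attempts, so under (2) it fails with probability at most $N^{-3}$. After $O(L)$ rounds all signs are $\pm1$. Until Section 5.5 we assume that no round fails.

Let $\varphi(s)=s\ln(2+1/s)$. Every round includes the following *chain rows*, for each dyadic $\rho\in[h,\ell]$ and each $x\in X\cap\rho\mathbb Z^2$:

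- $u(x)$, if $\rho=\ell$;
- $u(x)-u(\pi_{2\rho}x)$, if $\rho<\ell$.

The threshold is $C\varphi(\rho\sqrt m)\langle x\rangle^{-1/2}$, for a large constant $C$.

**Lemma 4.** *The chain rows cost at most $m/300$ in total. Let $\Delta(x)$ be the total change of $z\cdot u(x)$ over the rounds that start with at most $k$ alive edges. For $x\in X$ and dyadic $\rho\in[h,\ell]$,*
$$|\Delta(x)|\lesssim\varphi(\ell\sqrt k)\langle x\rangle^{-1/2}+L^{-7},\qquad|\Delta(x)-\Delta(\pi_\rho x)|\lesssim\varphi(\rho\sqrt k)+L^{-7}.$$

**Classes.** The *class* of a nonempty level is the least $w$ of the form $2^{16i}$, $i\in\mathbb Z$, with $m_\ell\ell^2\le w$. By Lemma 1, class $w$ has $O(1/w)$ levels. Let $w_0\le2^{-16}$ be a small constant, to be fixed in Lemma 7.

In the next two subsections we fix a class with $L^{-3}\le w\le w_0$, and put $\Omega=[-w^{-2},w^{-2})^2$. Its levels satisfy $\ell\ge2^{-8}\sqrt{w/N_U}$. Hence
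$$\ell w^2\ge h,\qquad L^{-7}\le w^2,\qquad\Omega\subseteq[-R,R)^2.$$

### 5.3 The Gain from Rotation Invariance

For a level $\ell\le w^4$ of the class, define the dyadic scales
$$\rho=\ell w^{1/16},\qquad\tau=\ell w^{-3}.$$
Let $\bar u(x)$ be the average of $u$ over the points of $\rho\mathbb Z^2$ in the $\tau$-square containing $x$.

**Lemma 5.** *There are numbers $\alpha_\ell\ge0$ with $\sum_{\ell\le w^4}\alpha_\ell\lesssim\log\frac1w$ such that, for each of these levels, all but $O(w^{9/8}/\ell^2)$ points $x\in\rho\mathbb Z^2$ satisfy*
$$\|u(x)-\bar u(x)\|\lesssim\sqrt{\alpha_\ell}\,w^{1/16}+w^{9/16}.$$

PROOF. Extend $\kappa$ evenly to $\mathbb R$, and let $\kappa_t(r)=\frac1{2t}\int_{r-t}^{r+t}\kappa$. Put $t_1=\ell w$ and $t_2=\ell w^{-4}\le1$. Write
$$\kappa=\kappa_{t_2}+f_\ell+(\kappa-\kappa_{t_1}),\qquad f_\ell=\kappa_{t_1}-\kappa_{t_2},$$
and split $u=u^{\rm lo}+u^{\rm mid}+u^{\rm hi}$ accordingly.

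*The outer parts.* Since $|\kappa-\kappa_{t_1}|(r)\lesssim t_1(1+r)^{-3}$, we have $\|u^{\rm hi}\|\lesssim t_1\sqrt{m_\ell}\le w^{3/2}$.

Next, $\kappa_{t_2}'(0)=0$, $|\kappa_{t_2}'(r)|\lesssim(1+r)^{-3}$, and $|\kappa_{t_2}''(r)|\lesssim(1+r)^{-3}/t_2$. So the Hessian of $\kappa_{t_2}(|y|)$ is $O(\langle y\rangle^{-3}/t_2)$, and each coordinate of $u^{\rm lo}$ is $O(\ell/t_2)$-Lipschitz. Over a $\tau$-square, $u^{\rm lo}$ varies by $O(\sqrt{m_\ell}\,\ell\tau/t_2)=O(w^{3/2})$.

*The middle parts are almost orthogonal.* Define
$$\alpha_\ell=\int_{\mathbb R}(1+|r|)^{49/10}f_\ell'(r)^2\,dr.$$
The function $f_\ell'$ is $\kappa'$ convolved with the difference of two box averages. The Fourier multiplier of this difference at frequency $s$ is $O(\min\{1,\,t_2|s|,\,1/(t_1|s|)\})$. Its squares sum over dyadic $\ell$ to $O(\log\frac1w)$, uniformly in $s$.

On $[j,j+1]$, the function $f'_\ell$ depends only on $\kappa'$ restricted to $[j-1,j+2]$. Plancherel's theorem for this restriction gives
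$$\sum_\ell\int_j^{j+1}(f_\ell')^2\lesssim(1+|j|)^{-6}\log\tfrac1w.$$
Since $49/10-6<-1$, summing over $j\in\mathbb Z$ gives $\sum_\ell\alpha_\ell\lesssim\log\frac1w$.

*The middle part is an average over circles.* Let $\Psi(r)=\frac1\ell\int_{r-2\ell}^{r+2\ell}(f_\ell')^2$. For every $y$ within distance $\ell$ of $\hat p_e$, Cauchy–Schwarz gives
$$\big(f_\ell(|x-\hat p_e|)-f_\ell(|x-\hat q_e|)\big)^2\le\ell^2\,\Psi(|x-y|).$$
Let $\mu$ be the sum of the indicator functions of these disks. Average over $y$ in each disk, sum over edges, and use $\langle x\rangle\lesssim\langle x-y\rangle$. This yields
$$\|u^{\rm mid}(x)\|^2\lesssim\int_0^\infty(1+r)^{22/5}\,\Psi(r)\,(\sigma_r*\mu)(x)\,dr.\tag{3}$$

By Lemma 1, $\mu\lesssim1$. Also $\int\mu\lesssim w$. Thus $\|\hat\mu\|_\infty\lesssim w$ and $\|\hat\mu\|_2^2\lesssim w$. The bound $|J_0(s)|\lesssim s^{-1/2}$ gives $|\hat\sigma_r(\omega)|^2\lesssim r/|\omega|$. Splitting the integral at $|\omega|=w^{-1/2}$, we get
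$$\|\sigma_r*\mu\|_2^2\lesssim r\int\frac{|\hat\mu(\omega)|^2}{|\omega|}\,d\omega\lesssim r\,(w^2\cdot w^{-1/2}+w^{1/2}\cdot w)\lesssim rw^{3/2}.$$
Taking $L^2$ norms in (3) and applying Minkowski's inequality gives
$$\int\|u^{\rm mid}(x)\|^4\,dx\lesssim\alpha_\ell^2w^{3/2}.\tag{4}$$

*Counting exceptions.* For $x\in\rho\mathbb Z^2$, let $Y(x)$ be the infimum of $\|u^{\rm mid}\|$ over the $\rho$-square of $x$. Let $\bar Y$ be its average, defined like $\bar u$. The map $u^{\rm mid}$ is $O(\sqrt{m_\ell})$-Lipschitz, and $\rho\sqrt{m_\ell}\le w^{9/16}$. Together with the bounds on the outer parts, this gives
$$\|u(x)-\bar u(x)\|\le Y(x)+\bar Y(x)+O(w^{9/16}).$$
By (4) and Jensen's inequality, $\sum_x\rho^2(Y+\bar Y)^4\lesssim\alpha_\ell^2w^{3/2}$. So $Y+\bar Y$ exceeds $\sqrt{\alpha_\ell}\,w^{1/16}$ at only $O(w^{5/4}/\rho^2)=O(w^{9/8}/\ell^2)$ points. □

The level has $\Theta(w/\ell^2)$ edges, far more than it has exceptions. We can therefore afford to constrain every exception.

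**Lemma 6.** *There are numbers $B_\ell$, one for each level of class $w$, with $\sum_\ell B_\ell^2\lesssim w^{1/8}\log^5\frac1w$ and the following property. Let $\eta=\ell w^2$, and let $S\subseteq\Omega$ be any union of $\eta$-squares of area at most $w^9$. Then level $\ell$ can be colored so that, for all $x\in X$:*

*(a) $|G_\ell(x)|\lesssim\varphi(\sqrt w)\langle x\rangle^{-1/2}+w^2$;*

*(b) $|G_\ell(x)-G_\ell(\pi_\eta x)|\lesssim w^2$;*

*(c) $|G_\ell(x)|\lesssim w^2$ if $x\in S$;*

*(d) $|G_\ell(x)|\le B_\ell$ if $x\in\Omega$.*

PROOF. We add two families of rows to the chain rows, each of cost at most $m/300$. All entries are $O(\ell)=O(m^{-1/2})$, so Lemma 3 applies. Parts (a) and (b) follow from Lemma 4 with $k=m_\ell$, since $\varphi(w^{5/2})\lesssim w^2$.

*The first family.* While $m\ge300w^5/\ell^2$, include $u(x)$ with threshold 0 for each $x\in S\cap\eta\mathbb Z^2$. There are at most $w^9/\eta^2=w^5/\ell^2$ such rows. These rounds change the value at such an $x$ by $O(L^{-8})$. By Lemma 4, the later rounds change it by $O(\varphi(w^{5/2})+L^{-7})=O(w^2)$. With (b), this proves (c).

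For the $O(\log\frac1w)$ levels with $\ell>w^4$, part (a) already gives (d) with $B_\ell\lesssim\varphi(\sqrt w)$. Now let $\ell\le w^4$.

*The second family.* Take one row $\bar u$ for each $\tau$-square of $\Omega$, with threshold 0. There are $4w^2/\ell^2$ of these. Also take $u(x)-\bar u(x)$ for each $x\in\Omega\cap\rho\mathbb Z^2$, with threshold
$$b=C\big(\sqrt{\alpha_\ell}\,w^{1/16}+w^{9/16}\big)\ln\tfrac1w.$$
There are $4w^{-33/8}/\ell^2$ of these. For large $C$, each costs at most $w^7$ unless it is an exception in Lemma 5. So the family costs $O(w^{9/8}/\ell^2)$, and we include it while $m\ge C'w^{9/8}/\ell^2$, for a large constant $C'$.

The algorithm need not know $\alpha_\ell$. Each round can try the thresholds $w,2w,4w,\dots$ and accept the first success, which occurs at a threshold of at most $2b$.

Since $m_\ell\le w/\ell^2$, the second family is present for $O(\log\frac1w)$ rounds. These change the values on $\Omega\cap\rho\mathbb Z^2$ by $O(b\log\frac1w)$. By Lemma 4, the later rounds add $O(\varphi(w^{9/16}))$, and so does passing from $\pi_\rho x$ to $x$. Thus (d) holds with
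$$B_\ell\lesssim\big(\sqrt{\alpha_\ell}\,w^{1/16}+w^{9/16}\big)\log^2\tfrac1w.$$
Summing the squares over the $O(1/w)$ levels, and using Lemma 5, completes the proof. □

### 5.4 Combining the Levels of a Class

**Lemma 7.** *The levels of class $w$ can be colored so that $|\sum_\ell G_\ell|\lesssim w^{1/20}\log\frac1w$ on $X$.*

PROOF. Process the levels in the order $\ell_1>\dots>\ell_J$, where $J\lesssim1/w$. Put $\eta_j=\ell_jw^2$, $\theta=w^{-1/20}$, and $T=14\theta^{-1}\ln\frac1w$. For $x\in\Omega$ define
$$H_j(x)=\sum_{i\le j}G_{\ell_i}(\pi_{\eta_i}x),\qquad S_j=\{x\in\Omega:|H_j(x)|\ge T\},\qquad\Phi_j=\int_\Omega\cosh(\theta H_j).$$
Because the scales decrease, $S_{j-1}$ is a union of $\eta_j$-squares. We show by induction that its area is at most $w^9$, starting from $S_0=\emptyset$.

Color level $\ell_j$ by Lemma 6 with $S=S_{j-1}$. Then negate all its signs if that makes $\Phi_j$ smaller, which preserves (a)–(d). The average of $\cosh(s+t)$ and $\cosh(s-t)$ is $\cosh s\cosh t\le e^{t^2/2}\cosh s$. So (d) gives
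$$\Phi_j\le\Phi_{j-1}\exp(\theta^2B_{\ell_j}^2/2).$$
Now $\Phi_0=4w^{-4}$, and $\theta^2\sum B_\ell^2\lesssim w^{1/40}\log^5\frac1w\lesssim1$. Hence $\Phi_j\lesssim w^{-4}$, and the area of $S_j$ is at most $2\Phi_je^{-\theta T}\lesssim w^{10}$. For small enough $w_0$ this is at most $w^9$, completing the induction.

Fix $x\in X\cap\Omega$, and let $j$ be the last index with $x\notin S_j$. Then $|H_j(x)|<T$. The next level, if any, adds at most $\max_\ell B_\ell$. Each later level adds $O(w^2)$ by (c). Using (b) as well,
$$\Big|\sum_\ell G_\ell(x)\Big|\le T+\max_\ell B_\ell+O(Jw^2)\lesssim T.$$
For $x\in X\setminus\Omega$ we have $\langle x\rangle^{-1/2}\le w$, so (a) bounds the sum by $O(\varphi(\sqrt w)+w)=O(T)$. □

### 5.5 The Complete Algorithm

The reduce step Walk colors the edges of each cell as follows.

1. Levels of class $w>w_0$ are colored using chain rows only.
2. Classes with $L^{-3}\le w\le w_0$ are colored by Lemma 7.
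3. All other edges, including those of snapped length zero, get independent uniform signs.

The method Walk-MR sets $k=C/\varepsilon$ for a large constant $C$. It uses the reduce step of Hilbert-MR while $N>k\ln k$, and then uses Walk until $N\le k$.

**Theorem 2.** *For every admissible kernel and every set $P\subset\mathbb R^2$ of $n$ points, Walk-MR returns $Q\subseteq P$ with $|Q|=O(1/\varepsilon)$ in*
$$O\big(n+\varepsilon^{-3/2}\log^{O(1)}\tfrac1\varepsilon\big)$$
*expected time. With probability at least $1-\varepsilon$, the set $Q$ is an $\varepsilon$-approximation.*

PROOF. We show that Walk has discrepancy $O(1)$, except with probability $1/N$, and runs in $N^{3/2}L^{O(1)}$ time.

*Error on the grid.* Step 1 concerns $O(1)$ levels, each with error $O(1)$ by Lemma 4. The errors in step 2 sum to $O(1)$, since the values of $w$ decrease geometrically. In step 3 we have $\sum_eg_e(x)^2\lesssim L\cdot L^{-3}$, so the error at a given $x$ exceeds 1 with probability $e^{-\Omega(L^2)}$. Hence $|\sum_e\chi_eg_e|\lesssim1$ on $X$.

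*Removing the grid.* The sign vector $\chi$ of a cell is a signed sum of $O(L^2)$ increments returned by Lemma 3 and one vector of independent signs. Fix a vector $y$. Apply the last claim of Lemma 3 to each of the $L^{O(1)}$ attempts, conditionally on the past, and apply Hoeffding's inequality to the independent signs. Except with probability $e^{-\Omega(L^2)}$,
$$|y\cdot\chi|\lesssim L^3\|y\|.\tag{5}$$
For each $x\in\mathcal N$ we use (5) with one vector $y$.

- If $x\in[-R,R)^2$, take $y_e=g_e^*(x)-g_e(\pi_hx)$. Then $\|y\|\lesssim h\sqrt{N_U}\le L^{-9}$.
- Otherwise take $y_e=g_e^*(x)$. By (1) and Lemma 1, $\|y\|\lesssim R^{-4/5}\le L^{-4}$.

In both cases $|G^*(x)|\lesssim1$, so Lemma 2 gives discrepancy $O(1)$. We have excluded $N^{O(1)}$ events of probability $e^{-\Omega(L^2)}$, and $O(NL^2)$ round failures of probability $N^{-3}$. Their total probability is below $1/N$.

*Time.* Each round has $M=O(|X|)$ rows. Evaluating $z\cdot u(x)$ for all $x\in X$ is a discrete convolution on $h\mathbb Z^2$, followed by multiplication by $\langle x\rangle^{11/5}$. The FFT does this in $O(|X|\log|X|)$ time. All row values then follow in $O(|X|)$ time by differences and averages. The transposed operations have the same cost.

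By Lemma 3, a cell takes $|X|^{3/2}L^{O(1)}=N_U^{3/2}L^{O(1)}$ time. This also covers computing the matching, the sets $S_j$, and the finite sums $\Phi_j$. Finally, $\sum_UN_U^{3/2}\le N^{3/2}$.

*All reduce steps.* The Hilbert-MR steps take $O(n)$ time and add error $O(\sqrt{\log k}/(k\log k))$. The Walk steps take $k^{3/2}\log^{O(1)}k$ time and add error $O(1/k)$. The total failure probability is $O(1/k)$. A large enough $C$ gives the theorem. □

## 6. A LOWER BOUND FOR OBLIVIOUS METHODS

We construct one point set and a random kernel against which every subset of at most half the points is likely to fail. We use three published facts. Here $\xi$ is a vector of independent uniform signs.

- **(F1)** [2, 13] There is $\vartheta\in(0,1)$ such that $\|\sup_{1\le r\le2}|\sigma_r*f|\|_4\lesssim2^{-j\vartheta}\|f\|_4$ for every Schwartz function $f$ on $\mathbb R^2$ with $\hat f$ supported in $2^{j-1}\le|\omega|\le2^{j+1}$, $j\ge1$. For $j=0$ the same holds with support in $|\omega|\le2$.
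- **(F2)** [19]; see [1, Theorem 2.7]. If $v_1,\dots,v_s$ have pairwise $\ell_2$ distances at least $a$ and $\ell_\infty$ norms at most $b$, then $\mathbb E\max_i\xi\cdot v_i\gtrsim\min\{a\sqrt{\log s},\,a^2/b\}$.
- **(F3)** [11] If $Z=\|\sum_i\xi_ix_i\|$ for vectors $x_i$ in a normed space, then $\mathbb EZ^2\le2(\mathbb EZ)^2$.

**The points.** Let $\lambda$ be a large multiple of 100. For each integer $d\in[\lambda/100,\lambda/50]$, let
$$P_d=(20d,0)+\{0,\tfrac1d,\dots,\tfrac{d-1}d\}^2.$$
Their union $P$ has $n=\Theta(\lambda^3)$ points.

**The kernels.** Fix a smooth, radial, nonzero $\beta\ge0$ supported in $|y|<1/2$, and let $\psi$ be its Laplacian. For $i=1,\dots,\lambda$, put
$$r_i=1+i/\lambda,\qquad k_i=\sigma_{r_i}*\psi(\lambda\,\cdot).$$
The $k_i$ are radial, have integral zero, and are supported in disjoint annuli of width $1/\lambda$. They satisfy $|k_i|\lesssim1/\lambda$ and $|\nabla k_i|\lesssim1$. Choose a constant $c_0>0$ with $c_0|\nabla k_i|\le1$. For every $\xi\in\{\pm1\}^\lambda$, the kernel
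$$K_\xi(y)=\frac1{9\pi}\Big(\max\{3-|y|,0\}+c_0\sum_i\xi_ik_i(y)\Big)$$
is admissible with $\Lambda=5$.

Fix $Q\subset P$ with $1\le|Q|\le n/2$. Let $c_p=n/|Q|-1$ for $p\in Q$ and $c_p=-1$ otherwise, so that $|c_p|\ge1$. Define
$$v_d(x)=\Big(\sum_{p\in P_d}c_pk_i(x-p)\Big)_{i\le\lambda},\qquad v=\sum_dv_d.$$
The $v_d$ have disjoint supports, each of area $O(1)$. Under $K_\xi$,
$$n\,(\mathrm{KDE}_Q-\mathrm{KDE}_P)(x)=F_0(x)+\frac{c_0}{9\pi}\,\xi\cdot v(x),\tag{6}$$
where $F_0$ does not depend on $\xi$. The next two lemmas say that the vectors $v(x)$ point in many directions and rarely have a large coordinate.

**Lemma 8.** *Every $d$ satisfies $\int\|v_d\|^2\gtrsim\lambda^{-2}\sum_{p\in P_d}c_p^2$. For every subspace $V\subset\mathbb R^\lambda$ of dimension at most $\lambda^{1/4}$, some $d$ satisfies $\int\operatorname{dist}(v_d(x),V)^2\,dx\gtrsim1$.*

**Lemma 9.** *Every $d$ satisfies $\int\|v_d(x)\|_\infty^4\,dx\lesssim\lambda^{-4\vartheta}\max_p|c_p|^4$.*

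**Theorem 3.** *Suppose an oblivious algorithm returns an $\varepsilon$-approximation with probability at least $0.9$, for each point set and each admissible kernel with $\Lambda=5$. For all small $\varepsilon$, there is an input on which it returns $\Omega(\frac1\varepsilon\sqrt{\log\frac1\varepsilon})$ points with probability at least $1/2$.*

PROOF. Fix $Q$ as above and let $Z=\sup_x|\xi\cdot v(x)|$. We claim that $\mathbb EZ\gtrsim\sqrt{\log n}$. If some $x$ has $\|v(x)\|^2\ge\log n$, this follows from (F3). So assume that $\|v\|^2<\log n$ everywhere.

Summing the first part of Lemma 8 over $d$ gives $\sum_pc_p^2\lesssim n\log n$. On the other hand, $\sum_pc_p^2\ge n^2/(4|Q|)$. Hence $\max_p|c_p|\le n/|Q|\lesssim\log n$.

By Lemma 9, the set where $\|v_d\|_\infty>1/\log n$ has area $O(\lambda^{-4\vartheta}\log^8n)$. It therefore contributes $o(1)$ to the second integral of Lemma 8. Thus, for every $V$ of dimension at most $\lambda^{1/4}$, some $x$ has
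$$\operatorname{dist}(v(x),V)\gtrsim1\qquad\text{and}\qquad\|v(x)\|_\infty\le1/\log n.$$
Choose $\lfloor\lambda^{1/4}\rfloor$ such vectors in turn, each time letting $V$ be the span of the earlier ones. They are pairwise $\Omega(1)$ apart, so (F2) proves the claim.

By (F3) and the Paley–Zygmund inequality, $\Pr[Z\ge\mathbb EZ/10]\ge0.4$. By (6), at least one of $K_\xi$ and $K_{-\xi}$ has error $\Omega(Z/n)$. So for an absolute constant $c>0$, the error of $Q$ is at least $c\sqrt{\log n}/n$ for at least a fifth of all $\xi$.

Take the largest $\lambda$ with $c\sqrt{\log n}/n>\varepsilon$. Then $n=\Theta(\frac1\varepsilon\sqrt{\log\frac1\varepsilon})$. The output of an oblivious algorithm is independent of $\xi$, so its failure probability, averaged over $\xi$, is at least $\frac15\Pr[|Q|\le n/2]$. This is at most $0.1$, so $\Pr[|Q|>n/2]\ge1/2$. □

## 7. CONCLUSION

For admissible kernels in the plane, the optimal size of an unweighted subset is $\Theta(1/\varepsilon)$ when the kernel is known, and $\Theta(\frac1\varepsilon\sqrt{\log\frac1\varepsilon})$ when it is not. Both sizes are reached asymptotically within the running time of Grid-MR+RS. We have not optimized the constants or the logarithmic factors in the running time of Walk-MR. They are large, and we make no claim about practical speed. It remains open whether the optimal size can be reached in $O(n)$ time, and whether the decay in (K4) can be dropped.

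## 9. APPENDIX

PROOF OF LEMMA 3. Zero rows have no effect, so we ignore them. Put $\delta=L^{-22}$, $\gamma=\delta/L$, and $T=\lceil40/\gamma^2\rceil$. The bound on the entries gives a number $\Gamma=O(M)$ with $\|A\|^2\le\Gamma$.

*The filter.* Let $k=\lceil\sqrt\Gamma/\delta\rceil$, and define a polynomial $q$ of degree $k$ by
$$q(\sin^2t)=\frac{\sin((2k+1)t)}{(2k+1)\sin t}.$$
Then $q(0)=1$. On $[0,1]$ we have $|q(s)|\le1$ and $\sqrt s\,|q(s)|\le\frac1{2k+1}$. Moreover, $q=q_k/(2k+1)$, where $q_0=1$, $q_1=3-4s$, and $q_{j+1}=2(1-2s)q_j-q_{j-1}$.

*The walk.* Start at $z_0=z$. A coordinate becomes *frozen* once its absolute value reaches $1-\delta$. A row becomes *tight*, and stays tight, once $|a_r\cdot(z_t-z)|\ge b_r$. Let $\Pi_t$ project onto the unfrozen coordinates, and let $A_t$ consist of the tight rows of $A\Pi_t$. For $t<T$, with fresh uniform sign vectors $\zeta_t$, set
$$z_{t+1}=z_t+\gamma D_t\zeta_t,\qquad D_t=\Pi_t\,q(A_t^TA_t/\Gamma).$$
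By the recurrence, a step takes $O(k)$ products. Since $\Pi_t$ commutes with $A_t^TA_t$, the matrix $D_t$ is symmetric. It satisfies $\|D_t\|\le1$ and $\|A_tD_t\|\le\delta$, and it is the identity on $\ker A_t\cap\operatorname{range}\Pi_t$.

For any $y$, the increments of the martingale $y\cdot z_t$ are conditionally subgaussian with variance proxy $\gamma^2\|y\|^2$. Since $\gamma^2T\le41$, the maximal inequality gives
$$\Pr\Big[\max_t|y\cdot(z_t-z)|\ge s\Big]\le2\exp\big(-s^2/(82\|y\|^2)\big).\tag{7}$$
By (2), the expected number of rows that become tight is at most $m/50$.

*Staying feasible.* Rows have norm $O(1)$. So except with probability $e^{-\Omega(L^2)}$, no step moves any coordinate or row value by more than $\delta$. Then $z_T\in[-1,1]^m$, and each row has moved by at most $b_r+\delta$ when it becomes tight.

After a row becomes tight, its increments have variance proxy $\gamma^2\delta^2$. Except with probability $e^{-\Omega(L^2)}$, they total at most $L\delta$ for every row.

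*Progress.* A coordinate exceeds 1 in absolute value by at most one step, and a step is never longer than $\gamma\sqrt m$. With the previous paragraph, this gives $\mathbb E\|z_T\|^2\le2m$. Let $F$ be the final number of unfrozen coordinates. Since $\|D_t\|_F^2$ is at least the number of unfrozen coordinates minus the number of tight rows,
$$2m\ge\gamma^2\sum_{t<T}\mathbb E\|D_t\|_F^2\ge\gamma^2T\,(\mathbb EF-m/50).$$
Thus $\mathbb EF\le0.07m$, and $F\le m/2$ with probability at least $0.86$.

*Rounding.* Report failure if $z_T\notin[-1,1]^m$. Otherwise round each frozen coordinate independently to $\pm1$, preserving its mean. Each rounding error has absolute value at most 2, and has first and second absolute moments at most $2\delta$.

- If $m\le1/\delta$, the largest change in any row has expectation $O(m^{-1/2}\cdot m\delta)=O(\sqrt\delta)$, and we apply Markov's inequality.
- If $m>1/\delta$, the change in a row has variance $O(\delta)$ and summands of size $O(\sqrt\delta)$, and we apply Bernstein's inequality with a union bound.

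In both cases, with probability at least $0.9$ all rows change by $O(L\sqrt\delta)=O(L^{-10})$. The procedure checks its output with one more product, and succeeds with probability at least $1/2$. The last claim of the lemma follows from (7) and Hoeffding's inequality for the rounding, neither of which uses (2). □

PROOF OF LEMMA 4. Put $s=\rho\sqrt m$. By (1), a chain row at scale $\rho$ has norm $O(s\langle x\rangle^{-4/5})$. Its cost is at most
$$\exp\big(-C_1\langle x\rangle^{3/5}\ln^2(2+1/s)\big)\le\exp\big(-\langle x\rangle^{3/5}\big)\exp\big(-\tfrac{C_1}2\ln^2(2+1/s)\big),$$
where $C_1$ grows with $C$. Summing over $x\in\rho\mathbb Z^2$ turns the first factor into $O(\rho^{-2})=O(m/s^2)$. The values of $s$ form a geometric sequence with ratio 2. Over any such sequence, $\sum_ss^{-2}\exp(-\frac{C_1}2\ln^2(2+1/s))$ tends to zero uniformly as $C_1\to\infty$. This proves the bound on the cost.

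The function $\varphi$ is increasing, and $\varphi(ts)\lesssim\sqrt t\,\varphi(s)$ for $t\le1$. Telescope along $x,\pi_{2h}x,\dots,\pi_\rho x$, noting that $\langle\cdot\rangle$ changes by only a constant factor. One round then changes $z\cdot(u(x)-u(\pi_\rho x))$ by
$$O\big(\varphi(\rho\sqrt m)\langle x\rangle^{-1/2}+L^{-8}\big).$$
Taking $\rho=\ell$ and adding the row $u(\pi_\ell x)$ gives the same bound for $z\cdot u(x)$. Finally, sum over the $O(L)$ rounds, in each of which $m$ at least halves. □

PROOF OF LEMMA 8. Let $I=[\lambda/8,3\lambda/8]$ and $\mathbf j(t)=(r_iJ_0(2\pi r_it))_{i\le\lambda}$. Then
$$(\hat k_i(\omega))_i=2\pi\lambda^{-2}\,\hat\psi(\omega/\lambda)\,\mathbf j(|\omega|).$$
Since $\beta\ge0$ is even and supported in $|y|<1/2$, its transform is positive on $|\omega|\le1/2$. Hence $|\hat\psi(\omega/\lambda)|\gtrsim1$ whenever $|\omega|\in I$.

*The curve $\mathbf j$.* For $t\in I$, the Bessel asymptotics give
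$$\mathbf j_i(t)=\tfrac1\pi\sqrt{r_i/t}\,\cos(2\pi r_it-\pi/4)+O(\lambda^{-3/2}).$$
Consecutive phases differ by an angle in $[\pi/4,3\pi/4]$, so $\|\mathbf j(t)\|=\Theta(1)$. The bound $|J_0'(s)|\lesssim s^{-1/2}$ gives $\|\mathbf j'(t)\|\lesssim1$.

For a unit vector $y$, the disjoint supports give $\|\sum_iy_ik_i\|_2^2\lesssim\lambda^{-3}$. By Plancherel's theorem in polar coordinates, $\int_I(y\cdot\mathbf j(t))^2dt\lesssim1$. Writing $\Pi_V$ for the projection onto $V$, we obtain
$$\int_I\|\Pi_V\mathbf j(t)\|^2dt\lesssim\dim V.$$
Let $\mathcal T=\{t\in I:\|\Pi_V\mathbf j(t)\|\ge\frac12\|\mathbf j(t)\|\}$. Each point of $\mathcal T$ lies in a subinterval of $I$ of constant length on which $\|\Pi_V\mathbf j\|\gtrsim1$. Hence $\mathcal T$ is covered by $O(\lambda^{1/4})$ intervals of unit length. On $I\setminus\mathcal T$ we have $\operatorname{dist}(\mathbf j(t),V)\gtrsim1$.

*Choosing a lattice.* Let $\Omega_d=(\lambda/4,0)+[0,d)^2$. For $\omega\in\Omega_d$, the three radii $t_0=|\omega|$ and $t_\pm=|\omega\pm(d,0)|$ lie in $I$ and satisfy
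$$t_+^2+t_-^2-2t_0^2=2d^2.$$
Call $d$ *bad* if all three lie in $\mathcal T$ for some $\omega\in\Omega_d$. In that case $2d^2$ lies in one of $O(\lambda^{3/4})$ fixed intervals of length $O(\lambda)$. Consecutive values of $2d^2$ are $\Omega(\lambda)$ apart, so only $O(\lambda^{3/4})$ values of $d$ are bad. For large $\lambda$, some $d$ is not bad. If $V=\{0\}$, then $\mathcal T$ is empty and no $d$ is bad.

Suppose $d$ is not bad, and let $E(\omega)=|\sum_{p\in P_d}c_pe^{-2\pi ip\cdot\omega}|^2$. This function is $d\mathbb Z^2$-periodic, and $\int_{\Omega_d}E=d^2\sum_{p\in P_d}c_p^2$. Apply Plancherel's theorem and keep only the three disjoint squares $\Omega_d$ and $\Omega_d\pm(d,0)$:
$$\int\operatorname{dist}(v_d,V)^2\gtrsim\lambda^{-4}\int_{\Omega_d}E(\omega)\sum_{t\in\{t_-,t_0,t_+\}}\operatorname{dist}(\mathbf j(t),V)^2\,d\omega\gtrsim\lambda^{-2}\sum_{p\in P_d}c_p^2.$$
Taking $V=\{0\}$ gives the first claim. The second follows from $|c_p|\ge1$. □

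PROOF OF LEMMA 9. Let
$$f=\sum_{p\in P_d}c_p\,\psi(\lambda(\cdot-p)),\qquad g=\sum_{p\in P_d}c_p\,\beta(\lambda(\cdot-p)).$$
The $i$th coordinate of $v_d$ is $\sigma_{r_i}*f$, and $f$ is $\lambda^{-2}$ times the Laplacian of $g$. The bumps have disjoint supports within a region of area $O(1)$, so $\|f\|_4$ and $\|g\|_4$ are $O(\max_p|c_p|)$.

Decompose $f=\sum_{j\ge0}f_j$ by a smooth dyadic partition of frequency space. Young's inequality, applied to $f$ and to $g$, gives
$$\|f_j\|_4\lesssim\min\{1,4^j/\lambda^2\}\max_p|c_p|.$$
By (F1), the $L^4$ norm of $\sup_{1\le r\le2}|\sigma_r*f|$ is at most a constant times
$$\sum_{j\ge0}2^{-j\vartheta}\min\{1,4^j/\lambda^2\}\max_p|c_p|\lesssim\lambda^{-\vartheta}\max_p|c_p|.\qquad\square$$
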